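# On the Accuracy of Scalable Inference with Non-Smooth Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The online bootstrap of Fang, Xu and Yang estimates the sampling distribution of averaged stochastic gradient descent (SGD) in one pass over the data. They proved it consistent for smooth and non-smooth losses, but the error rates obtained since then exclude discontinuous gradients, as in quantile regression. In this paper we determine the exact rate in that case. For learning rates $\gamma n^{-\alpha}$ with $1/2<\alpha<1$, the bootstrap error multiplied by $n^{\alpha/4}$ has an explicit non-degenerate limit law, in both the Kolmogorov and the convex distance. The leading error is a random translation. Recentring the replicates and bias-correcting the estimator removes it and gives error $n^{-1/3+\epsilon}$ at $\alpha=2/3$. For Lipschitz densities and $\alpha>2/3$, no method can estimate the sampling law faster than $n^{-1/3}$. The basic bootstrap interval needs no modification: its coverage error is $O(n^{-\alpha/2+\epsilon})$, essentially the square of the distributional error.

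**Keywords:** Bootstrap, Berry–Esseen bound, Coverage error, Non-smooth loss, Quantile regression, Stochastic gradient descent

## 1 Introduction

Averaged SGD (Ruppert, 1988; Polyak and Juditsky, 1992) fits a model to a data stream while reading each observation once. Attaching a confidence region to its output is harder, especially in quantile regression, where the asymptotic covariance depends on an unknown density. Fang, Xu and Yang (2017) proposed running randomly weighted copies of the recursion alongside the original. Their main theorems state that the Kolmogorov distance between the resulting bootstrap law and the sampling law tends to zero in probability. They give no rate.

Rates are now available for regular gradients. For linear stochastic approximation, Samsonov et al. (2024) obtained $n^{-1/4}$ up to logarithms, and Butyrin et al. (2026) obtained $n^{-1/2}$. For smooth, strongly convex objectives, Sheshukova et al. (2026) obtained $n^{1/2-\alpha}$ up to logarithms. This is the order of the nonlinear bias of the scaled estimator (Belomestny et al., 2026). The work of Sheshukova et al. is the closest to ours. They point out that gradient noise with Hölder exponent $1/2$, which is the case of quantile regression, lies outside their analysis and needs other techniques.

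Recent non-smooth results concern Gaussian approximation or modified algorithms. Wei et al. (2026) treat quantile regression with a constant learning rate $\gamma$ and finitely many moments. Their coupling error contains $\sqrt n\gamma+\gamma^{1/4}$, which is at best of order $n^{-1/6}$. Chen, Keilbar and Wu (2025) smooth the quantile recursion, and Cai, Yang and Zhang (2026) study the tangential component of non-smooth stochastic approximation. We know of no rate for the procedure of Fang, Xu and Yang with a discontinuous gradient. Offline, the unsmoothed bootstrap for quantiles and $L^1$ regression has error of order $n^{-1/4}$ (Singh, 1981; Falk and Reiss, 1989; De Angelis et al., 1993).

In this paper we replace the consistency statement by a limit theorem for the error, whose exact order is $n^{-\alpha/4}$. We then show how to remove the leading error, and that it does not limit the coverage accuracy of intervals. Strong convexity is not required. We do assume more moments and more local regularity than are needed for consistency alone.

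Section 2 describes the procedure and Section 3 states the results. Section 4 evaluates the rates and the limiting constant. Section 5 discusses the methods and their limits, and the Appendix contains the proofs.

## 2 The resampling procedure

Let $Z_1,Z_2,\dots$ be i.i.d., let $\theta_0\in\mathbb R^p$ minimize $\mathbb E\,l(\theta;Z_1)$, and let $g(\theta;z)$ be a measurable gradient or subgradient of $l$. Fix $\gamma>0$ and $\alpha\in(1/2,1)$, and put $\gamma_k=\gamma k^{-\alpha}$. The weights $W_k$ are i.i.d. and independent of the data, with mean one, variance one and all moments finite. Exponential and Poisson weights qualify. From a common deterministic starting point, compute
$$
\hat\theta_k=\hat\theta_{k-1}-\gamma_k g(\hat\theta_{k-1};Z_k),\qquad 
\hat\theta^*_k=\hat\theta^*_{k-1}-\gamma_kW_k g(\hat\theta^*_{k-1};Z_k),
$$
and let $\bar\theta_n$ and $\bar\theta_n^*$ be the averages over $1\le k\le n$. Write $\mathbb P^*$, $\mathbb E^*$ and $\mathcal L^*$ for probability, expectation and law given the data. The original procedure estimates $\mathcal L(T_n)$ by $\mathcal L^*(T_n^*)$, where
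$$
T_n=\sqrt n(\bar\theta_n-\theta_0),\qquad T_n^*=\sqrt n(\bar\theta^*_n-\bar\theta_n).
$$

We also consider the recentred replicate and the usual bootstrap bias correction (Hall, 1992):
$$
T_n^\circ=\sqrt n(\bar\theta_n^*-\mathbb E^*\bar\theta^*_n),\qquad 
\tilde\theta_n=2\bar\theta_n-\mathbb E^*\bar\theta_n^*,\qquad 
\tilde T_n=\sqrt n(\tilde\theta_n-\theta_0).
$$
In practice $\mathbb E^*$ is the average over the replicates already being run, so no further gradient evaluation or tuning parameter is needed. Like the original theorems, ours concern the exact conditional law.

## 3 Theoretical Results

Let $d_C(\mu,\nu)$ be the supremum of $|\mu(A)-\nu(A)|$ over convex Borel sets $A$. The Kolmogorov distance $d_K\le d_C$ uses only the orthants $\{x:x\le v\}$. The dimension $p$ is fixed, $|\cdot|$ is the Euclidean or operator norm, and $\|\cdot\|_q$ is the $L^q$ norm.

We write $X\prec a$, or $X=O_\prec(a)$, if
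$$
\|X\|_q\le C_{q,\epsilon}\,n^\epsilon a\qquad\text{for every } q\ge1 \text{ and }\epsilon>0,
$$
uniformly in large $n$ and in any auxiliary indices. In particular, $|X|\le n^\epsilon a$ with probability $1-O(n^{-D})$ for all $\epsilon,D>0$. Put
$$
h_n=n^{-\alpha/2},\qquad \delta_n=n^{-\alpha/2}+n^{-(2-\alpha)/4}.
$$

### 3.1 Model Setting 1

Let $g_k(x)=g(\theta_0+x;Z_k)$, $R(x)=\mathbb Eg_1(x)$ and $\xi_k=g_k(0)$. The first setting asks the gradient to be Lipschitz only in $L^1$, which allows jumps.

- **(A1)** For some $c>0$ and all $x$, $x^\top R(x)\ge c\min(|x|,|x|^2)$.
- **(A2)** $R(x)=Sx+r(x)$, where $S$ is symmetric positive definite, $r(0)=0$, and $|r(x)-r(y)|\le C(|x|+|y|)|x-y|$ for $x,y$ near $0$.
- **(A3)** $\|g_1(x)\|_q\le C_q(1+|x|)$ for all $x$ and $q$, and $V=\mathbb E\xi_1\xi_1^\top$ is positive definite.
- **(A4)** $\mathbb E|g_1(x)-g_1(y)|\le C|x-y|$ for $x,y$ near $0$.

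For a convex loss, A1 follows from A2 because $R$ is monotone. Define
$$
\Pi_{k,i}=\prod_{j=k+1}^i(I-\gamma_jS),\qquad Q_k=\gamma_k\sum_{i=k}^n\Pi_{k,i},\qquad 
\Sigma_n=\frac1n\sum_{k=1}^nQ_kVQ_k .
$$

**Lemma 1.** *Under A1–A4, $\Sigma_n\to\Sigma=S^{-1}VS^{-1}$, $\mathbb ET_n\prec n^{1/2-\alpha}$, and*
$$
d_C\big(\mathcal L(T_n-\mathbb ET_n),\mathcal N(0,\Sigma_n)\big)\prec h_n .
$$

**Example 1** (Quantile regression). Let $Y=X^\top\theta_0+\varepsilon$ with $\mathbb P(\varepsilon<0\mid X)=\tau\in(0,1)$, so that $g_1(x)=\{I(\varepsilon<X^\top x)-\tau\}X$. The error may depend on $X$. Suppose that $X$ has all moments, that the conditional density $f(y\mid X)$ of $\varepsilon$ is bounded and Lipschitz in $y$ uniformly in $X$, and that $S=\mathbb E\{f(0\mid X)XX^\top\}>0$.

Then $\nabla R(x)=\mathbb E\{f(X^\top x\mid X)XX^\top\}$ is Lipschitz, which gives A2 and hence A1. A3 holds with $V=\tau(1-\tau)\mathbb EXX^\top$, and A4 holds with $C=(\sup f)\,\mathbb E|X|^2$.

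**Example 2** (Linear and logistic regression). If the data have all moments and $S,V>0$, then A1–A4 hold. Indeed the loss is convex, and its second and third derivatives are bounded by multiples of $|X|^2$ and $|X|^3$.

### 3.2 Model Setting 2

The second setting adds two local expansions to A1–A4. The first describes the curvature of the mean gradient and the second describes the jumps of the gradient.

- **(B1)** $r(x)=\mathcal B(xx^\top)+O(|x|^3)$ near $0$, for a linear map $\mathcal B$.
- **(B2)** There is a Lipschitz matrix-valued function $K$, with $K(\lambda x)=|\lambda|K(x)$ for real $\lambda$, such that near $0$
$$
\mathbb E\{g_1(x)-g_1(y)\}\{g_1(x)-g_1(y)\}^\top=K(x-y)+O(|x|^2+|y|^2).
$$

**Lemma 2.** *Under A1–A4 and B1, $d_C\big(\mathcal L(\tilde T_n),\mathcal N(0,\Sigma_n)\big)\prec h_n$.*

Let $\Omega$ solve $S\Omega+\Omega S=V$, let $\bar K$ be the mean of $K$ under $\mathcal N(0,\Omega)$, and set
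$$
\Lambda=\frac{(2-\sqrt2)\sqrt\gamma}{2-\alpha}\,S^{-1}\bar KS^{-1}.
$$

**Example 1** (continued). The two indicators differ exactly when $\varepsilon$ lies between $X^\top x$ and $X^\top y$. Hence B2 holds with $K(x)=\mathbb E\{f(0\mid X)|X^\top x|XX^\top\}$, and
$$
\bar K=\sqrt{2/\pi}\;\mathbb E\{f(0\mid X)(X^\top\Omega X)^{1/2}XX^\top\}.
$$
Thus $\Lambda$ is positive definite. B1 holds if $\partial_yf(y\mid X)$ is also uniformly Lipschitz.

**Example 2** (continued). Here B1 holds, and B2 holds with $K=0$.

### 3.3 Asymptotic properties

The first theorem shows how accurately the bootstrap reproduces the shape of the sampling law.

**Theorem 1** (Model Setting 1). *Under A1–A4,*
$$
\text{(i)}\quad d_C\big(\mathcal L^*(T_n^\circ),\mathcal L(T_n-\mathbb ET_n)\big)\prec\delta_n,
$$
$$
\text{(ii)}\quad d_C\big(\mathcal L^*(T_n^\circ),\mathcal L(T_n)\big)\prec\delta_n+n^{1/2-\alpha}.
$$

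The location is reproduced less accurately, and this determines the error of the original procedure.

**Theorem 2** (Model Setting 2). *Assume A1–A4, B1 and B2. Let $\zeta\sim\mathcal N(0,\Lambda)$, and let $\Phi_\Sigma$ be the distribution function of $\mathcal N(0,\Sigma)$. Then (i)*
$$
n^{\alpha/4}(\mathbb E^*T_n^*-\mathbb ET_n)\Rightarrow\zeta,
$$
*and (ii)*
$$
n^{\alpha/4}\,d_K\big(\mathcal L^*(T_n^*),\mathcal L(T_n)\big)\Rightarrow\sup_{v\in\mathbb R^p}|\zeta^\top\nabla\Phi_\Sigma(v)|,
$$
$$
n^{\alpha/4}\,d_C\big(\mathcal L^*(T_n^*),\mathcal L(T_n)\big)\Rightarrow\frac{|\Sigma^{-1/2}\zeta|}{\sqrt{2\pi}}.
$$

The first distance in (ii) is the quantity that Fang, Xu and Yang proved to be $o_p(1)$. Both limits are at least $\max_j|\zeta_j|/\sqrt{2\pi\Sigma_{jj}}$, so they are almost surely positive when $\Lambda\neq0$. For quantile regression, $n^{-\alpha/4}$ is therefore the exact order. The next theorem shows that inference can nevertheless be much more accurate.

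**Theorem 3.** *Assume A1–A4 and B1. Then (i)*
$$
d_C\big(\mathcal L^*(T_n^\circ),\mathcal L(\tilde T_n)\big)\prec\delta_n ,
$$
*where $\delta_n=2n^{-1/3}$ at $\alpha=2/3$.*

*(ii) Fix a unit vector $a$ and $u\in(0,1)$, and let $c_n^*(u)$ be the $u$-quantile of $a^\top T_n^*$ under $\mathbb P^*$. For every $\epsilon>0$,*
$$
\mathbb P\{a^\top T_n\le c_n^*(u)\}=u+O(n^{-\alpha/2+\epsilon}),
$$
*and the same holds with strict inequality.*

Thus, for $u_1<u_2$, the interval
$$
\big[a^\top\bar\theta_n-c_n^*(u_2)/\sqrt n,\ \ a^\top\bar\theta_n-c_n^*(u_1)/\sqrt n\big]
$$
covers $a^\top\theta_0$ with probability $u_2-u_1+O(n^{-\alpha/2+\epsilon})$. For every $\alpha<1$, the exponent $\alpha/2$ exceeds the exponent $\alpha-1/2$ that Sheshukova et al. (2026) obtained for smooth losses.

Finally, consider median estimation: Example 1 with $X=1$, $\tau=1/2$ and $\theta_0=0$. Let $\mathcal P$ be the class of even densities $f$ with Lipschitz constant at most one and $f(0)\ge1/4$.

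**Theorem 4.** *For each $\alpha\in(2/3,1)$ there is $c>0$ such that, for large $n$, every estimator $\hat\mu_n$ based on $Z_1,\dots,Z_n$ satisfies*
$$
\sup_{f\in\mathcal P}\mathbb P_f\big\{d_K\big(\hat\mu_n,\mathcal L_f(T_n-\mathbb E_fT_n)\big)\ge cn^{-1/3}\big\}\ge c .
$$
*The same holds for the target $\mathcal L_f(T_n)$.*

Theorem 1(i) is uniform over $\mathcal P$, and its exponent approaches this lower bound as $\alpha\downarrow2/3$.

## 4 Numerical illustration

The numbers in this section are evaluations of the theorems, not simulations. Table 1 gives the exponent $b$ in the error $n^{-b}$ for quantile regression. The first row is exact, and the other rows are upper bounds on the error up to $n^\epsilon$.

**Table 1.** Error exponents.

| Quantity | $\alpha=0.6$ | $\alpha=2/3$ | $\alpha=0.8$ | $\alpha=0.9$ |
|---|---|---|---|---|
| $T_n^*$ against $T_n$ | 0.15 | 1/6 | 0.20 | 0.225 |
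| $T_n^\circ$ against $T_n$ | 0.10 | 1/6 | 0.30 | 0.275 |
| $T_n^\circ$ against $\tilde T_n$ | 0.30 | 1/3 | 0.30 | 0.275 |
| Interval coverage | 0.30 | 1/3 | 0.40 | 0.45 |

For a single $\tau$-quantile, both limits in Theorem 2(ii) have the law of $c\,|\mathcal N(0,1)|$, where
$$
c^2=\frac{2-\sqrt2}{2\pi(2-\alpha)}\sqrt{\frac{\gamma f(0)}{\pi\tau(1-\tau)}} .
$$
For the standard normal median with $\gamma=1$ and $\alpha=2/3$, this gives $c\approx0.223$.

## 5 Discussion

The linearization remainder of non-smooth SGD contains a term of size $n^{-\alpha/4}$. Its increments are martingale differences that are rarely large, so its effect on the sampling law is only of the order of its square. Portnoy (2012) found a similar gap between remainder size and distributional error in offline quantile regression. Given the data, however, part of the remainder is frozen, and it becomes the translation in Theorem 2. Heuristically, the two terms of $\delta_n=h_n+(nh_n)^{-1/2}$ are the bias and noise of a density estimate with bandwidth $h_n$.

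Several ingredients come from earlier work. The leading bias of SGD is linear in the noise covariance, as Dieuleveut et al. (2020) showed for constant steps and used for extrapolation. A rate $n^{-\alpha/2}$ after deterministic bias removal was obtained by Cai, Qin and Zhang (2026) for scalar linear recursions with Markov noise. Our finite-memory approximation is in the spirit of Wu (2005), and the conditioning argument for high frequencies follows Götze and Hipp (1983).

We have not shown that the bounds in Theorem 3 are sharp, and Theorem 4 does not cover $\alpha\le2/3$. With smoother densities, smoothed offline bootstraps reach $n^{-2/5}$ (De Angelis et al., 1993). Online analogues of that rate, and results under finitely many moments, are not addressed here.

## Appendix

Write $h=h_n$, $\delta=\delta_n$ and $\gamma_0=\gamma$. Unmarked sums run over $1\le k\le n$, and $n$ is large. Constants depend on the model only through the bounds in the assumptions.

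Let $\mathbb E_k$ denote expectation given $(Z_j,W_j)_{j\le k}$. The operator $\mathbb E^*$ integrates out the weights, so it commutes with $\mathbb E_k$. Bounds with $\prec$ can be multiplied, summed, integrated and conditioned, and they absorb powers of $\log n$. For quantities indexed by $k$ that do not depend on $n$, we may apply them with $n=k$.

Call $X$ *negligible* if $X\prec n^{-D}$ for every $D$. If $X\prec a$, then $\mathbb P(|X|>n^\epsilon a)$ and $\mathbb P^*(|X|>n^\epsilon a)$ are negligible. Since $1/2<\alpha<1$,
$$
n^{-1/2}\le h,\qquad \sum\gamma_k^{1/2}\le Cnh,\qquad \sum\gamma_k\le Cnh^2,\qquad \sum\gamma_k^{3/2}\le C\sqrt n\,h. \tag{A.1}
$$

We use three standard facts.

**(C1)** If at most $n$ martingale differences satisfy $\mathbb E_{k-1}|d_k|^2\prec v_k$ and $d_k\prec w$, then their sum is $\prec(\sum v_k)^{1/2}+w$. This is Rosenthal's inequality with a large exponent (Hall and Heyde, 1980, Theorem 2.12).

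**(C2)** Let $0<a<1$ and $b\ge0$, and suppose $0\le y_k\le(1-ck^{-a})y_{k-1}+Ck^{-a-b}$ for $k>s$. If $s$ exceeds a constant $k_0(a,b,c)$, then
$$
y_k\le y_s\exp\{-c(k-s)k^{-a}\}+(2C/c)k^{-b}.
$$
This form of the lemma of Chung (1954) holds because $(2C/c)k^{-b}$ satisfies the reverse recursive inequality for $k>k_0$.

**(C3)** For a non-degenerate Gaussian law $\nu$ and $\rho>0$,
$$
d_C(\mathcal L(X),\nu)\le d_C(\mathcal L(X'),\nu)+C\rho+\mathbb P(|X-X'|>\rho),
$$
where $C$ depends on $p$ and the smallest eigenvalue of the covariance. This follows from the bounded Gaussian perimeter of convex sets (Ball, 1993).

Next, $|\Pi_{k,i}|\le Ce^{-c(i-k)\gamma_i}$, and telescoping gives
$$
Q_k=S^{-1}(I-\Pi_{k,n+1})+\sum_{i=k}^n(\gamma_k-\gamma_{i+1})\Pi_{k,i}.
$$
Since $0\le\gamma_k-\gamma_{i+1}\le\gamma_k(i+1-k)/k$, splitting the sum at $i=2k$ yields
$$
|Q_k-S^{-1}|\le Ck^{\alpha-1}+Ce^{-c(n-k)\gamma_n}. \tag{A.2}
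$$
Hence the symmetric matrices $Q_k$ are bounded, they converge to $S^{-1}$ uniformly on $[n/4,3n/4]$, and $\Sigma_n\to\Sigma$. Put $A_k=-n^{-1/2}Q_k$.

A *path* is a solution of $x_k=x_{k-1}-\gamma_kw_kg_k(x_{k-1})$, with $w_k\equiv1$ or $w_k\equiv W_k$. It starts either from $\hat\theta_0-\theta_0$ at time $0$, or from $0$ at a later deterministic time.

**Proposition 1.** *Assume A1–A4.*

*(i) Uniformly over paths, $\|x_k\|_q\le C_{q,\epsilon}k^\epsilon\gamma_k^{1/2}$.*

*(ii) Let two paths use the same $(Z_k,w_k)$ for $k>s$, independent of their joint past, and suppose $x_s-x'_s\prec d\le C$. Then $x_k-x_k'\prec d+\gamma_k$ for $s\le k\le n$. If also $k-s\ge k^\alpha\log^2n$, then $x_k-x'_k\prec\gamma_k$.*

*Proof.* For integers $j\ge1$, Taylor's formula gives
$$
|x+y|^{2j}\le|x|^{2j}+2j|x|^{2j-2}x^\top y+C(|x|^{2j-2}|y|^2+|y|^{2j}). \tag{A.3}
$$

(i) With $x=x_{k-1}$, A1 and A3 imply
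$$
\mathbb E_{k-1}|x_k|^{2j}\le(1+C\gamma_k^2)|x|^{2j}-c\gamma_k|x|^{2j-2}\min(|x|,|x|^2)+C\gamma_k^2|x|^{2j-2}+C\gamma_k^{2j}.
$$
As $\sum_{k\ge1}\gamma_k^2<\infty$, all moments are bounded uniformly over paths and times.

Fix $\epsilon\in(0,1-\alpha)$. On $\{|x|\le k^\epsilon\}$ the minimum is at least $k^{-\epsilon}|x|^2$. The complement contributes $O(k^{-D})$ for every $D$, by the moment bounds. So $y_{k,j}=\mathbb E|x_k|^{2j}$ satisfies, for large $k$,
$$
y_{k,j}\le(1-ck^{-\alpha-\epsilon})y_{k-1,j}+C\gamma_k^2y_{k-1,j-1}+C\gamma_k^{2j}.
$$
Apply C2 from the later of $k_0$ and the starting time. Induction on $j$ gives $y_{k,j}\le Ck^{-j(\alpha-\epsilon)}$.

(ii) Take $j\ge2$ and $\kappa=1/(2j-1)$. For $x,x'$ in a small fixed ball, A2 gives $(x-x')^\top\{R(x)-R(x')\}\ge c|x-x'|^2$. In the same ball, Hölder's inequality with A3 and A4 gives $\mathbb E|g_1(x)-g_1(x')|^2\le C|x-x'|^{1-\kappa}$.

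Let $d_k=x_k-x_k'$. When both paths are in the ball at time $k-1$, (A.3) yields
$$
\mathbb E_{k-1}|d_k|^{2j}\le(1-c\gamma_k)|d_{k-1}|^{2j}+C\gamma_k^2|d_{k-1}|^{2j-1-\kappa}+C\gamma_k^{2j}.
$$
By Young's inequality, the middle term is at most $\frac c2\gamma_k|d_{k-1}|^{2j}+C\gamma_k^{2j}$. By (i), the complementary event contributes $O(k^{-D})$. Now C2 gives
$$
\mathbb E|d_k|^{2j}\le e^{-c(k-s)\gamma_k}\,\mathbb E|d_s|^{2j}+C\gamma_k^{2j-1}.
$$
If $s<k_0$, start at $k_0$ and absorb the initial term in the last one. Since $j$ is arbitrarily large, both claims follow. ∎

Let $\Delta_k=\hat\theta_k-\theta_0$ and $\Delta_k^*=\hat\theta^*_k-\theta_0$. Put $s_k=\max(0,k-\lceil k^\alpha\log^2n\rceil)$, and let $\check\Delta_k,\check\Delta_k^*$ be the values at time $k$ of the corresponding paths started at time $s_k$. They depend only on variables with indices in $(s_k,k]$, and
$$
\Delta_k-\check\Delta_k\prec\gamma_k,\qquad \Delta^*_k-\check\Delta^*_k\prec\gamma_k. \tag{A.4}
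$$

By A3, the local assumptions imply the global bounds $|r(x)|\le C|x|^2$, $|R(x)|\le C|x|$ and
$$
|r(x)-r(y)|\le C(|x|+|y|)|x-y|+C(|x|+|y|)^3,
$$
$$
\mathbb E|g_1(x)-g_1(y)|\le C(|x-y|+|x|^2+|y|^2).
$$
The remainder bounds in B1 and B2, when assumed, also hold globally.

Define $e_k(x)=g_k(x)-\xi_k-R(x)$. Suppose $x,y\prec\gamma_k^{1/2}$ are known at time $k-1$, and $x-y\prec d$ with $d\ge\gamma_k$. For any $G\prec1$, truncating $G$ at $n^\epsilon$ shows that
$$
\mathbb E_{k-1}\{|g_k(x)-g_k(y)|\,|G|\}\prec d,\qquad\text{and likewise for }e_k. \tag{A.5}
$$
In particular, the conditional second moments of these differences are $\prec d$.

Call an adapted sequence $G_k$ *sparse* if $G_k\prec1$ and $\mathbb E_{k-1}|G_k|\prec\gamma_k^{1/2}$. By (A.5), $g_k(x_{k-1})-\xi_k$ and $e_k(x_{k-1})$ are sparse along any path. By the same truncation, sparseness survives multiplication by adapted factors that are $\prec1$. The operator $\mathbb E^*$ preserves both sparseness and the martingale difference property.

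Define
$$
D_k=g_k(\Delta_{k-1})-R(\Delta_{k-1}),\qquad D_k^*=W_kg_k(\Delta^*_{k-1})-R(\Delta^*_{k-1}),
$$
and $M=\sum A_kD_k$, $M^*=\sum A_kD_k^*$. Both $D_k-\xi_k$ and $D_k^*-W_k\xi_k$ are sparse martingale differences.

**Proposition 2.** *Let $U=M^*-\mathbb E^*M^*$ and $\zeta_n=\mathbb E^*M^*-M$. Under A1–A4,*
$$
\mathbb ET_n\prec n^{1/2-\alpha},\qquad T_n-\mathbb ET_n=M+O_\prec(h),\qquad T_n^\circ=U+O_\prec(h).
$$
*If B1 also holds, then*
$$
\mathbb E^*T_n^*-\mathbb ET_n=\zeta_n+O_\prec(h),\qquad \tilde T_n=M-\zeta_n+O_\prec(h).
$$

*Proof.* Solving $\Delta_k=(I-\gamma_kS)\Delta_{k-1}-\gamma_k\{D_k+r(\Delta_{k-1})\}$ gives
$$
T_n=n^{-1/2}\sum\Pi_{0,k}\Delta_0+M+\sum A_kr(\Delta_{k-1}). \tag{A.6}
$$
The same identity with stars on the right represents $T_n+T_n^*$. The first term is deterministic and $O(n^{-1/2})$, and $r(\Delta_k)\prec\gamma_k$. This bounds $\mathbb ET_n$.

By (A.4) and (A.1), replacing $\Delta$ by $\check\Delta$ in the last sum costs $O_\prec(n^{-1/2}\sum\gamma_k^{3/2})=O_\prec(h)$. On a dyadic range $N\le k<2N$, split the resulting centred terms into residue classes modulo $m=\lceil(2N)^\alpha\log^2n\rceil$. Terms within a class are independent. By C1, the sum over the range is
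$$
\prec n^{-1/2}\gamma_N\,m\,(1+N/m)^{1/2}\prec n^{-1/2}N^{(1-\alpha)/2}\le h .
$$
There are $O(\log n)$ ranges. The starred sum is handled identically, so
$$
T_n=\mathbb ET_n+M+O_\prec(h),\qquad T_n+T^*_n=\mathbb E(T_n+T_n^*)+M^*+O_\prec(h). \tag{A.7}
$$
Centring the second relation under $\mathbb E^*$ gives the expansion of $T_n^\circ$.

Now let $P_k=\mathbb E\Delta_k\Delta_k^\top$. By Proposition 1 and sparseness of $D_k-\xi_k$,
$$
P_k=(I-\gamma_kS)P_{k-1}(I-\gamma_kS)+\gamma_k^2V+O(k^\epsilon\gamma_k^{5/2}).
$$
Its starred counterpart $P_k^*$ obeys the same recursion with $2V$, because $\mathbb EW_k^2=2$. Hence C2 gives $P_k^*-2P_k\prec\gamma_k^{3/2}$. Under B1 it follows that $\mathbb Er(\Delta^*_k)-2\mathbb Er(\Delta_k)\prec\gamma_k^{3/2}$.

By (A.6) and (A.1), $\mathbb E(T_n+T_n^*)=2\mathbb ET_n+O_\prec(h)$. Insert this in (A.7), apply $\mathbb E^*$, and use $\tilde T_n=T_n-\mathbb E^*T_n^*$. ∎

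For $t\in\mathbb R^p$, put $t_k=A_kt$ and $\lambda_k=t_k^\top Vt_k/2$, so that $\sum\lambda_k=t^\top\Sigma_nt/2$. If $|t|\le1/h$, then $\max_k|t_k|\le Cn^{(\alpha-1)/2}\to0$. For real $x,y$ we have
$$
|e^{i(x+y)}-e^{ix}-iy|\le|y|(|x|+|y|). \tag{A.8}
$$
Assumptions A1–A4 remain in force from here on.

**Proposition 3.** *Let $N=\sum A_k(\xi_k+G_k)$, where the $G_k$ are sparse martingale differences in $\mathbb R^p$. Uniformly for $|t|\le1/h$,*
$$
\mathbb Ee^{it^\top N}-e^{-t^\top\Sigma_nt/2}\prec h\min(1,|t|).
$$
*For a unit vector $a$, consequently, $d_K\big(\mathcal L(a^\top N),\mathcal N(0,a^\top\Sigma_na)\big)\prec h$.*

*Proof.* Let $\varphi_k$ be the characteristic function at $t$ of the $k$th partial sum, and let $\chi_k=\mathbb Ee^{it_k^\top\xi_k}$. Then $|\chi_k|\le e^{-c|t_k|^2}$. By (A.8), $\mathbb E_{k-1}G_k=0$ and sparseness, $\varphi_k-\chi_k\varphi_{k-1}\prec|t_k|^2\gamma_k^{1/2}$. Therefore
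$$
\varphi_n-\prod\chi_k\prec\sum\gamma_k^{1/2}|t_k|^2\exp\Big(-c\sum_{j>k}|t_j|^2\Big).
$$
For $k\le n/2$ the exponential is at most $e^{-c|t|^2}$, by (A.2). These terms total at most $Ch|t|^2e^{-c|t|^2}$.

For $k>n/2$, use $\gamma_k^{1/2}\le Ch$ and $|t_k|^2\le C(1-e^{-c|t_k|^2})$. The sum then telescopes to at most $Ch\min(1,|t|^2)$.

Finally, $|\chi_k-e^{-\lambda_k}|\le C|t_k|^3$. Replacing factors one at a time gives
$$
\Big|\prod\chi_k-e^{-t^\top\Sigma_nt/2}\Big|\le Cn^{-1/2}|t|^3e^{-c|t|^2}.
$$
This proves the first claim. Esseen's smoothing inequality on $[-1/h,1/h]$ gives the second. ∎

We now condition on the data. We have $U=\sum A_k(\eta_k+F_k)$, where $\eta_k=(W_k-1)\xi_k$ and
$$
F_k=(W_k-1)\{g_k(\Delta^*_{k-1})-\xi_k\}+e_k(\Delta^*_{k-1})-\mathbb E^*e_k(\Delta^*_{k-1}).
$$
Let $U_k$ be the $k$th partial sum, and define
$$
J_k(t)=\mathbb E^*\{e^{it^\top U_{k-1}}F_k\},\qquad \beta_k(t)=e^{-\sum_{j>k}\lambda_j},\qquad \Theta(t)=\sum\beta_k(t)A_kJ_k(t).
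$$
The $F_k$ are sparse martingale differences. So are the $J_k(t)$, with $|J_k(t)|\le\mathbb E^*|F_k|$ for every $t$.

**Proposition 4.** *Uniformly for $|t|\le\log n$,*
$$
\mathbb E^*e^{it^\top U}=e^{-t^\top\Sigma_nt/2}+it^\top\Theta(t)+O_\prec(|t|h),\qquad \Theta(t)\prec\delta .
$$

*Proof.* Let $\psi_k=\mathbb E^*e^{it^\top U_k}$. By (A.8),
$$
\psi_k=\psi_{k-1}\mathbb E^*e^{it_k^\top\eta_k}+it_k^\top J_k(t)+O\big(|t_k|^2\,\mathbb E^*\{|F_k|(|\eta_k|+|F_k|)\}\big).
$$
Also,
$$
\mathbb E^*e^{it_k^\top\eta_k}=e^{-\lambda_k}+\{\lambda_k-(t_k^\top\xi_k)^2/2\}+O_\prec(|t_k|^3).
$$
Multiply the recursion by the deterministic weight $\beta_k(t)\le1$ and sum.

The terms $\psi_{k-1}\{\lambda_k-(t_k^\top\xi_k)^2/2\}$ are martingale differences and contribute $O_\prec(|t|^2n^{-1/2})$. The cubic terms contribute $O_\prec(|t|^3n^{-1/2})$. Any sparse sequence has sum $\prec nh$, by (A.1) for its conditional means and C1 for the rest. The remaining terms therefore contribute $O_\prec(|t|^2h)$. This proves the expansion.

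To bound $\Theta$, write $\mathrm{Cov}^*(X,Y)=\mathbb E^*XY-\mathbb E^*X\,\mathbb E^*Y$. Integrating out $W_k$ gives $J_k(t)=\mathrm{Cov}^*\big(e^{it^\top U_{k-1}},e_k(\Delta_{k-1}^*)\big)$.

Let $s=s_{k-1}$. Given the data, $U_s$ and $\check\Delta^*_{k-1}$ depend on disjoint sets of weights and are independent. Thus
$$
J_k(t)=\mathrm{Cov}^*\big(e^{it^\top U_{k-1}}-e^{it^\top U_s},\,e_k(\Delta^*_{k-1})\big)+\mathrm{Cov}^*\big(e^{it^\top U_s},\,e_k(\Delta^*_{k-1})-e_k(\check\Delta^*_{k-1})\big).
$$
By Cauchy–Schwarz,
$$
|J_k(t)|^2\le2|t|^2\,\mathbb E^*|U_{k-1}-U_s|^2\;\mathbb E^*|e_k(\Delta^*_{k-1})|^2+2\,\mathbb E^*|e_k(\Delta^*_{k-1})-e_k(\check\Delta^*_{k-1})|^2 .
$$
The factor $\mathbb E^*|U_{k-1}-U_s|^2$ is known at time $k-1$, and it is $\prec k^\alpha/n$ by C1. Hence (A.4) and (A.5) give
$$
\mathbb E_{k-1}|J_k(t)|^2\prec n^{-1}k^{\alpha/2}+\gamma_k .
$$
By C1, $\Theta(t)\prec(n^{\alpha/2-1}+h^2)^{1/2}+n^{-1/2}\prec\delta$. ∎

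Let $\check M,\check M^*$ be obtained from $M,M^*$ by using $\check\Delta_{k-1},\check\Delta^*_{k-1}$ in $D_k,D_k^*$. By (A.4), (A.5) and C1,
$$
M-\check M\prec h,\qquad M^*-\check M^*\prec h. \tag{A.9}
$$

**Proposition 5.** *Uniformly for $\log n\le|t|\le1/h$, the following are negligible:*
$$
\mathbb Ee^{it^\top\check M},\qquad \mathbb Ee^{it^\top(2\check M-\mathbb E^*\check M^*)},\qquad \mathbb E^*e^{it^\top\check M^*}.
$$

*Proof.* Let $m=\lceil n^\alpha\log^2n\rceil$ and $\ell=\lceil n/|t|^2\rceil\ge n^{1-\alpha}$. In each of the three sums, the $k$th term depends only on indices in $[k-m,k]$. Choose at least $c\log^2n$ integer intervals $I\subset[n/4,3n/4]$ of length $\ell$, separated by gaps longer than $2m$.

Call the variables $Z_k$, $k\in I$, *active* in the first two cases. In the third case call the $W_k$, $k\in I$, active. Let $X_I$ be the sum of the terms indexed by $I$ and by the next $m$ integers. Let $\varphi_I$ be the expectation of $e^{it^\top X_I}$ over the active variables of $I$.

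Given all inactive variables, the $X_I$ are independent and the rest of the sum is fixed. Moreover, the $\varphi_I$ depend on disjoint sets of indices. By Jensen's inequality, the squared $L^2$ norm of the quantity in question is therefore at most
$$
\prod_I\mathbb E|\varphi_I|^2=\prod_I\mathbb Ee^{it^\top(X_I-X_I')}. \tag{A.10}
$$
Here a prime means that the active variables of $I$ are replaced by independent copies.

Write $X_I-X_I'=\sum_{k\in I}A_k\upsilon_k+E_I$, where $\upsilon_k=\xi_k-\xi_k'$ in the first two cases and $\upsilon_k=(W_k-W_k')\xi_k$ in the third. We claim that
$$
\mathbb E|E_I|^2\prec(\ell h+\sqrt\ell)/n. \tag{A.11}
$$
It suffices to bound the corresponding remainders for $\check M$ and $\check M^*$ under either type of replacement. The second case then follows by Jensen's inequality.

Over $I$, the primed and unprimed remainders are each sums of $\ell$ sparse martingale differences multiplied by $A_k$. Their second moments are $\prec\ell h/n$.

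At the end of $I$, the primed and unprimed full paths differ by $O_\prec(\gamma_n\sqrt\ell)$. For $\ell>1/\gamma_n$ this is Proposition 1(i). For $\ell\le1/\gamma_n$, the paths agree before $I$, and by C1 each moves during $I$ by $O_\prec(\gamma_n\sqrt\ell+\gamma_n^{3/2}\ell)=O_\prec(\gamma_n\sqrt\ell)$.

By Proposition 1(ii) this bound persists after $I$, and by (A.4) it holds for the checked versions too. Over the next $m$ indices, the differences of the summands are martingale differences for the filtration enlarged by the copies. By (A.5), their sum has second moment $\prec m\gamma_n\sqrt\ell/n\prec\sqrt\ell/n$. This proves (A.11).

Since $|t|^2\le2n/\ell$, we get $\mathbb E|t^\top E_I|^2\prec h+\ell^{-1/2}$, so this moment tends to zero uniformly. The $\upsilon_k$ are i.i.d. with covariance $2V$. By (A.2), the leading sum has characteristic function of modulus at most $\exp(-c\sum_{k\in I}|t_k|^2)\le e^{-c'}$.

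Each factor in (A.10) is therefore at most $1-c''$, and the product is at most $e^{-c\log^2n}$. Since the three quantities are bounded by one, they are negligible in every $L^q$. ∎

**Proof of Lemma 1.** The first two assertions follow from (A.2) and Proposition 2.

Let $\Xi$ be an independent random vector with all moments finite, whose characteristic function vanishes outside the unit ball. One may take its density proportional to the squared modulus of the Fourier transform of a smooth function supported in the ball of radius $1/2$.

Consider the characteristic function of $\check M+h\Xi$. For $|t|\le\log n$ it equals $e^{-t^\top\Sigma_nt/2}+O_\prec(h)$, by Proposition 3 and (A.9). For $\log n<|t|\le1/h$ it is negligible, by Proposition 5, and beyond that it vanishes. By Fourier inversion, the density of $\check M+h\Xi$ is uniformly within $O_\prec(h)$ of the $\mathcal N(0,\Sigma_n)$ density.

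The total variation distance is the integral of the positive part of the Gaussian density minus this density. The ball of radius $\log n$ contributes $O_\prec(h)$, and the Gaussian mass outside it is negligible. Finally, $T_n-\mathbb ET_n-(\check M+h\Xi)\prec h$. Apply C3 with $\rho=n^\epsilon h$. ∎

**Proof of Lemma 2.** Since $\mathbb E^*D_k^*=\xi_k+\mathbb E^*e_k(\Delta_{k-1}^*)$,
$$
\zeta_n=\sum A_kH_k,\qquad H_k=\mathbb E^*e_k(\Delta^*_{k-1})-e_k(\Delta_{k-1}). \tag{A.12}
$$
The $H_k$ are sparse martingale differences, so Proposition 3 applies to $M-\zeta_n=2M-\mathbb E^*M^*$. Repeat the preceding proof with $2\check M-\mathbb E^*\check M^*$ in place of $\check M$, using the second case of Proposition 5 and the expansion of $\tilde T_n$. ∎

**Proof of Theorem 1.** Let $\check U=\check M^*-\mathbb E^*\check M^*+h\Xi$, so that $T_n^\circ-\check U\prec h$. Let $\Psi(t)=\mathbb E^*e^{it^\top\check U}$, where $\mathbb E^*$ now also integrates out $\Xi$. By Propositions 4 and 5 and (A.9),
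$$
\Psi(t)=\begin{cases}
e^{-t^\top\Sigma_nt/2}+it^\top\Theta(t)+O_\prec(|t|h),&|t|\le\log n,\\
\text{negligible},&\log n<|t|\le1/h,\\
0,&|t|>1/h.
\end{cases}\tag{A.13}
$$
Minkowski's inequality gives $\int|\Psi(t)-e^{-t^\top\Sigma_nt/2}|\,dt\prec\delta$. The inversion argument of Lemma 1, followed by C3 under $\mathbb P^*$, yields
$$
d_C\big(\mathcal L^*(T_n^\circ),\mathcal N(0,\Sigma_n)\big)\prec\delta. \tag{A.14}
$$
With Lemma 1 this proves (i). Translating $\mathcal N(0,\Sigma_n)$ by $\mathbb ET_n$ changes probabilities by at most $C|\mathbb ET_n|$, which proves (ii). ∎

**Proof of Theorem 2.** (i) By Proposition 2, it suffices to show that $n^{\alpha/4}\zeta_n\Rightarrow\zeta$. We first find the conditional covariance of the increments in (A.12).

Let $\Delta^{**}$ be a second replicate, with the same data and independent weights, and let $\mathbb E^*$ integrate out the weights of all replicates. For conditionally i.i.d. vectors $Y,Y'$,
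$$
(\mathbb E^*Y)(\mathbb E^*Y)^\top=\mathbb E^*YY^\top-\tfrac12\mathbb E^*(Y-Y')(Y-Y')^\top .
$$
Apply this to $Y=e_{k+1}(\Delta_k^*)-e_{k+1}(\Delta_k)$. Since $|R(x)|\le C|x|$, B2 also holds with $e_1$ in place of $g_1$. Hence
$$
\mathbb E_kH_{k+1}H_{k+1}^\top=\mathbb E^*K(\Delta_k^*-\Delta_k)-\tfrac12\mathbb E^*K(\Delta_k^*-\Delta_k^{**})+O_\prec(\gamma_k). \tag{A.15}
$$

Let $v_0=0$ and $v_k=(I-\gamma_kS)v_{k-1}-\gamma_k\eta_k$. The difference $z_k=\Delta_k^*-\Delta_k-v_k$ satisfies
$$
z_k=(I-\gamma_kS)z_{k-1}-\gamma_k(D_k^*-D_k-\eta_k)-\gamma_k\{r(\Delta^*_{k-1})-r(\Delta_{k-1})\}.
$$
Here $D_k^*-D_k-\eta_k$ is a sparse martingale difference, so for large $k$
$$
\mathbb E|z_k|^2\le(1-c\gamma_k)\mathbb E|z_{k-1}|^2+Ck^\epsilon\gamma_k^{5/2}.
$$
By C2, $\|z_k\|_2=o(\gamma_k^{1/2})$.

The matrix $\gamma_k\Omega$ solves the covariance recursion of $v_k$ up to $O(\gamma_k/k)$. So C2 gives $\mathrm{Cov}(v_k)=\gamma_k\Omega+O(1/k)$. Also, $v_k=-\sum_{j\le k}\gamma_j\Pi_{j,k}\eta_j$ has independent summands whose fourth moments total $O(\gamma_k^3)$.

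Take four replicates of $\gamma_k^{-1/2}v_k$, with common data and independent weights. They are uncorrelated and have bounded fourth moments. By Lyapunov's theorem they converge jointly to independent $\mathcal N(0,\Omega)$ vectors.

The first two moments of each entry of $\gamma_k^{-1/2}\mathbb E^*K(v_k)$ and $\gamma_k^{-1/2}\mathbb E^*K(v_k-v'_k)$ are expectations of continuous functions of these four replicates, with at most quadratic growth. By uniform integrability, the two matrices converge in $L^2$ to $\bar K$ and $\sqrt2\,\bar K$. As $K$ is Lipschitz, (A.15) gives
$$
\gamma_k^{-1/2}\,\mathbb E_{k-1}H_kH_k^\top\to(1-2^{-1/2})\bar K\quad\text{in }L^1 .
$$

Since $n^{\alpha/2-1}\sum\gamma_k^{1/2}\to\sqrt\gamma/(1-\alpha/2)$, (A.2) implies
$$
n^{\alpha/2}\sum A_k\,\mathbb E_{k-1}(H_kH_k^\top)\,A_k\to\Lambda\quad\text{in }L^1.
$$
Sparseness gives $\sum\mathbb E|n^{\alpha/4}A_kH_k|^4\prec n^{\alpha/2-1}$, so the Lindeberg condition holds. The martingale central limit theorem (Hall and Heyde, 1980, Corollary 3.1) proves (i).

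(ii) Let $b_n=\mathbb E^*T_n^*-\mathbb ET_n$, which is a function of the data. Both distances are invariant under a common translation. By (A.14) and Lemma 1, for $d\in\{d_K,d_C\}$,
$$
d\big(\mathcal L^*(T_n^*),\mathcal L(T_n)\big)=d\big(\mathcal N(b_n,\Sigma_n),\mathcal N(0,\Sigma_n)\big)+O_\prec(\delta).
$$
The remainder vanishes after scaling, because $n^{\alpha/4}\delta=n^{-\alpha/4}+n^{-(1-\alpha)/2}$.

The total variation distance between the two Gaussian laws is attained on a half-space. Their convex distance is therefore $2\Phi(|\Sigma_n^{-1/2}b_n|/2)-1$, where $\Phi$ is the standard normal distribution function. Their Kolmogorov distance is $\sup_v|b_n^\top\nabla\Phi_{\Sigma_n}(v)|+O(|b_n|^2)$, and $\nabla\Phi_{\Sigma_n}\to\nabla\Phi_\Sigma$ uniformly. Both limits now follow from (i). ∎

**Proof of Theorem 3.** (i) Combine (A.14) with Lemma 2.

(ii) Let $\sigma^2=a^\top\Sigma_na$ and $F^\circ(x)=\mathbb P^*(a^\top\check U\le x)$. The inversion formula reads
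$$
F^\circ(x)-\Phi(x/\sigma)=\frac1{2\pi}\int e^{-i\omega x}\,\frac{\Psi(\omega a)-e^{-\sigma^2\omega^2/2}}{-i\omega}\,d\omega .
$$
By (A.13),
$$
\sup_x|F^\circ(x)-\Phi(x/\sigma)+\Gamma(x)|\prec h,\qquad 
\Gamma(x)=\frac1{2\pi}\int_{-\log n}^{\log n}e^{-i\omega x}a^\top\Theta(\omega a)\,d\omega .
$$
Proposition 4 gives $\sup|\Gamma|+\sup|\Gamma'|\prec\delta$. Moreover, for deterministic $x$ we have $\Gamma(x)=a^\top\sum A_kG_k(x)$, where
$$
G_k(x)=\frac1{2\pi}\int_{-\log n}^{\log n}e^{-i\omega x}\beta_k(\omega a)J_k(\omega a)\,d\omega .
$$
These are sparse martingale differences. They are real because $J_k(-t)=\overline{J_k(t)}$.

Put $x_u=\sigma\Phi^{-1}(u)$, $f_u=\Phi'(\Phi^{-1}(u))/\sigma$ and $\hat x=x_u+\Gamma(x_u)/f_u$. Let $\rho=n^\epsilon h$ with $0<\epsilon<\alpha/4$. Since $\delta^2\le4h$ and $\rho^2\le h$, Taylor's formula gives
$$
F^\circ(\hat x\pm\rho)=u\pm f_u\rho+O_\prec(h).
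$$
Also, $\mathbb P^*(|T_n^\circ-\check U|>\rho)$ is negligible. Outside an event of negligible probability, the conditional $u$-quantile of $a^\top T_n^\circ$ therefore lies within $2\rho$ of $\hat x$.

That quantile equals $c_n^*(u)-a^\top\mathbb E^*T_n^*$. By Proposition 2 and (A.12), again outside an event of negligible probability,
$$
\big|\{a^\top T_n-c_n^*(u)\}-\{a^\top N-x_u\}\big|\le3\rho,
$$
where
$$
N=\sum A_k\{\xi_k+e_k(\Delta_{k-1})-H_k-G_k(x_u)/f_u\}.
$$
Proposition 3 applies to $N$ and gives $\mathbb P(a^\top N\le x_u\pm4\rho)=u+O(\rho)$. Both the weak and the strict version follow. ∎

**Proof of Theorem 4.** The constants in A1–A4 are uniform over $\mathcal P$, with $S=f(0)$ and $V=1/4$. Hence Lemma 1 is uniform over $\mathcal P$.

Let $f_0$ be the standard normal density. Choose an even smooth function $\kappa$ supported in $[-1,1]$, with $\int\kappa=0$, $\kappa(0)>0$ and $|\kappa'|\le1/2$. Put $f_1(y)=f_0(y)+n^{-1/3}\kappa(n^{1/3}y)$. For large $n$ both densities lie in $\mathcal P$.

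The Kullback–Leibler divergence between the two sample laws is at most $n\int(f_1-f_0)^2/f_0\le C$. Every test between them therefore has an error probability of at least $e^{-C}/4$ (Tsybakov, 2009, Theorem 2.2).

We next separate the targets. As a function of $S\in[1/4,1]$, $\Sigma_n=(4n)^{-1}\sum Q_k^2$. For $k$ beyond a fixed index, $Q_k>0$ and
$$
-\frac{\partial Q_k}{\partial S}=\gamma_k\sum_{i=k}^n\Pi_{k,i}\sum_{j=k+1}^i\frac{\gamma_j}{1-\gamma_jS}\ge0 .
$$
For $n/4\le k\le3n/4$, the terms with $1/\gamma_k\le i-k\le2/\gamma_k$ make this at least $c$, and $Q_k\ge c$ by (A.2). The finitely many early indices contribute $O(1/n)$ to $\partial\Sigma_n/\partial S$. Thus $\partial\Sigma_n/\partial S\le-c$, and the two values of $\Sigma_n$ differ by at least $cn^{-1/3}$.

Gaussian laws with these two variances, and any means, are at Kolmogorov distance at least $cn^{-1/3}$. To see this, compare the masses of the interval of length two centred at the mean of the narrower law. By Lemma 1 and $\alpha/2>1/3$, the two target laws are separated by the same order, whether centred or not.

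An estimator within less than half that distance of the true target identifies the density. The testing bound completes the proof. ∎
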